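# EXACT ASYMPTOTICS OF THE DEFICIENCY BETWEEN MULTINOMIAL AND MULTIVARIATE NORMAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

Both deficiencies between a multinomial experiment and the normal experiment with the same first two moments are determined up to a factor $1+o(1)$, as the number of cells $m$ and the expected cell counts grow. With $n$ observations, the result is an explicit function of $m/\sqrt n$ and of the permitted ratio between cell probabilities. It is attained by a Markov kernel that cancels part of the skewness of the counts with rare jumps. A Bayes decision problem shows that no kernel does better. A different normal experiment, based on the two-thirds power, is shown to remain equivalent to the multinomial until $m$ reaches the order $n^{2/3}$.

*AMS subject classifications.* Primary 62B15; secondary 62G20.

*Key words and phrases.* Deficiency distance, multinomial distribution, exact constant, contiguity.

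## 1. Introduction

Let $\mathcal P=\{\mathbb P_\theta\}$ and $\mathcal Q=\{\mathbb Q_\theta\}$ be experiments with a common parameter set. The deficiency of Le Cam (1964),
$$
\delta(\mathcal P,\mathcal Q)=\inf_K\sup_\theta\|\mathbb P_\theta K-\mathbb Q_\theta\|,
$$
is the smallest total-variation error with which a Markov kernel $K$ can turn data from $\mathcal P$ into data from $\mathcal Q$. The maximum of $\delta(\mathcal P,\mathcal Q)$ and $\delta(\mathcal Q,\mathcal P)$ is denoted by $\Delta(\mathcal P,\mathcal Q)$, and asymptotic equivalence means that $\Delta\to0$.

In this paper $\mathbb P_\theta$ is the multinomial distribution $\mathcal M(n,\theta)$ on $m$ cells, and $\mathbb Q_\theta$ is the normal distribution with the same mean and covariance. The parameter set $\Theta_R$ consists of the probability vectors with $\max\theta_i/\min\theta_i\le R$. Carter (2002) proved that $\Delta(\mathcal P,\mathcal Q)\le C_Rm\log m/\sqrt n$. He used this to recover, for sufficiently smooth densities, the equivalence of density estimation and white noise due to Nussbaum (1996). Ouimet (2021) improved the bound to $C_Rm/\sqrt n$, which appears to be the best available. Both authors add uniform noise to the counts in one direction and round in the other.

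Lower bounds have been found for related problems. Brown and Zhang (1998) proved nonequivalence of density estimation and white noise at Hölder smoothness $1/2$. For smoothness in $(1/2,1]$, Ray and Schmidt-Hieber (2018) determined the deficiencies between those experiments up to constant factors, building on the construction of Brown, Carter, Low and Zhang (2004). Vuursteen (2024) proved nonequivalence of multinomial and Gaussian shift experiments when the sample is small relative to the number of cells. For one-parameter exponential families, Mammen (1987) studied asymptotically optimal local Gaussian approximations.

The main result here gives the asymptotic value of both deficiencies in Carter's problem. With $\Phi$ the standard normal distribution function, put
$$
\rho=\max_{y>0}\frac{y^3}{6(e^y-1-y)}\approx0.3048,\qquad 
\sigma=\sqrt{\frac{1-\rho}{6}}\approx0.3404,
$$
$$
\tau=\frac{1+R}{2\sqrt R}\,\frac m{\sqrt n},\qquad T(x)=2\Phi(x/2)-1 .
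$$

**THEOREM 1.** *Along any sequence of triples $(n,m,R)$ such that*
$$
m\to\infty,\qquad \frac n{Rm}\to\infty,\qquad \liminf R>1, \tag{1.1}
$$
*the experiments $\mathcal P$ and $\mathcal Q$ indexed by $\Theta_R$ satisfy*
$$
\delta(\mathcal P,\mathcal Q)=(1+o(1))\,T(\sigma\tau),\qquad 
\delta(\mathcal Q,\mathcal P)=(1+o(1))\,T(\sigma\tau). \tag{1.2}
$$

The error in (1.2) is relative. Thus if $\tau\to0$, however quickly, then
$$
\Delta(\mathcal P,\mathcal Q)\sim\sqrt{\frac{1-\rho}{48\pi}}\;\frac{1+R}{\sqrt R}\;\frac m{\sqrt n}.
$$
If $\tau$ has a finite positive limit, the distance has a limit in $(0,1)$, and if $\tau\to\infty$ the distance tends to one. For fixed $R>1$ and within the range (1.1), the condition $m=o(\sqrt n)$ is therefore necessary as well as sufficient for equivalence. Bounded $m$ and bounded cell means are not covered.

Smoothing the counts is not enough to reach (1.2). The construction below, with smoothing alone, gives $1/\sqrt6\approx0.408$ in place of $\sigma$. The additional step is, in effect, to lower a count $X_i$ by about $1.47$ standard deviations with probability about $0.097/\sqrt{X_i}$.

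Section 2 reduces both experiments to approximate location models, and Section 3 states what is needed about product measures. The kernel is built in Section 4, the lower bound is proved in Section 5, and Section 6 assembles the proof. Section 7 treats other normal experiments, including one whose distance from $\mathcal P$ has smaller order than $m/\sqrt n$. Section 8 gives a consequence for density estimation.

### 1.1. Notation

Integrals are written $Pf$. The total-variation distance is $\|P-Q\|=\sup_E|PE-QE|$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\|P-Q\|\le H(P,Q)$, and $H^2$ is subadditive over products. For sequences of measures, $P\triangleleft Q$ denotes contiguity: $QE\to0$ implies $PE\to0$.

The standard normal law is $\gamma$ and its density is $\varphi$. Unless another measure is indicated, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\gamma)$. The first Hermite polynomials are $h_1=z$, $h_2=z^2-1$ and $h_3=z^3-3z$. The function $T$ is increasing and concave on $[0,\infty)$, with $T(x)\sim x/\sqrt{2\pi}$ at zero. The positive constants $c$ and $C$ may change from line to line.

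## 2. The experiments on the square-root scale

Write $\lambda_i=n\theta_i$ and $\varepsilon_i=\lambda_i^{-1/2}$. Kantorovich's inequality gives $\sum\theta_i\sum\theta_i^{-1}\le m^2(1+R)^2/(4R)$ on $\Theta_R$. Also $\theta_i\ge1/(Rm)$. Hence
$$
\sum_i\varepsilon_i^2\le\tau^2,\qquad \max_i\varepsilon_i^2\le\frac{Rm}n\le\frac{4\tau^2}m. \tag{2.1}
$$

Three auxiliary experiments on $\Theta_R$ will be used, each with independent coordinates.

- $\widetilde{\mathcal P}$ observes $X_i\sim\operatorname{Poisson}(\lambda_i)$.
- $\overline{\mathcal P}$ observes $X_i+V_i$, where the $V_i$ are independent of the counts and have density $(1-|v|)_+$.
- $\mathcal Q_a$, for fixed $a>0$, observes $Y_i\sim\mathcal N(\lambda_i^a,a^2\lambda_i^{2a-1})$.

These make sense for every real $n>0$, and no comparison among them requires $n$ to be an integer.

**LEMMA 1.** *There is an absolute constant $C$ such that*
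$$
\Delta(\mathcal P,\widetilde{\mathcal P})+\Delta(\mathcal Q,\mathcal Q_1)\le C\sqrt{\frac mn},\qquad 
\Delta(\widetilde{\mathcal P},\overline{\mathcal P})\le C\frac{Rm^{3/2}}n .
$$

The proof is in Appendix A.

After a change of scale, the remaining experiments differ only through a small perturbation of normal noise. Let $\ell_\varepsilon=(\log(1/\varepsilon))^{3/4}$. As $\varepsilon\to0$, we have $e^{C\ell_\varepsilon}=\varepsilon^{-o(1)}$, while $e^{-c\ell_\varepsilon^2}$ is smaller than every power of $\varepsilon$.

Let $u$ be continuously differentiable, with $\gamma u=0$ and $|u|+|u'|\le Ce^{C|z|}$. A family of probability densities $p_\varepsilon$ is called *regular with score $u$* if, for every fixed $k>0$ and as $\varepsilon\to0$,
$$
\begin{aligned}
&p_\varepsilon(z)=\varphi(z)\big[1+\varepsilon u(z)+O(\varepsilon^2e^{C|z|})\big]
\quad\text{uniformly for }|z|\le k\ell_\varepsilon,\\
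&\int_{|z|>k\ell_\varepsilon}p_\varepsilon(z)\,dz=O(\varepsilon^4).
\end{aligned} \tag{2.2}
$$
The sets $\{|z|\le k\ell_\varepsilon\}$ will be called windows. Since $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$, regularity implies
$$
\big\|\sqrt{p_\varepsilon/\varphi}-1-\varepsilon u/2\big\|_2=O(\varepsilon^2). \tag{2.3}
$$
A *root experiment with score $u$* observes
$$
x_i=\mu_i+Z_i,\qquad \mu_i=2\sqrt{\lambda_i}=2/\varepsilon_i,
$$
where the $Z_i$ are independent with densities $p_{\varepsilon_i}$ from a fixed regular family with score $u$.

**LEMMA 2.** *Coordinatewise bijections transform $\overline{\mathcal P}$ and $\mathcal Q_a$ into root experiments with respective scores*
$$
-\frac{h_3}{12}-\frac{h_1}4\qquad\text{and}\qquad\frac{1-2a}4(h_3+h_1).
$$

This is proved in Appendix B. The second score minus the first is $(2-3a)h_3/6+(1-a)h_1/2$. The main work is therefore contained in the following statement.

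**PROPOSITION 1.** *Let $\mathcal A=\{\mathbb A_\theta\}$ and $\mathcal B=\{\mathbb B_\theta\}$ be root experiments whose scores satisfy*
$$
u_B-u_A=\kappa h_3/6+bh_1 \tag{2.4}
$$
*with $\kappa\ne0$. If (1.1) holds and $\tau$ is bounded, then $\delta(\mathcal A,\mathcal B)=T(|\kappa|\sigma\tau)+o(\tau)$.*

## 3. The distance between product measures

Let $\Gamma$ be a probability measure. A family of laws $F_\varepsilon\ll\Gamma$ is *differentiable with score $u$* if $u\in L^2(\Gamma)$, $\Gamma u=0$ and
$$
\sqrt{dF_\varepsilon/d\Gamma}=1+\varepsilon u/2+o(\varepsilon)\quad\text{in }L^2(\Gamma).
$$
By (2.3), regular families are differentiable with $\Gamma=\gamma$. In the next lemma, norms and inner products are those of $L^2(\Gamma)$.

**LEMMA 3.** *Let $F^1_\varepsilon,F^2_\varepsilon$ be differentiable with scores $u_1,u_2$. Consider a triangular array of positive numbers $\varepsilon_i$ with $\max\varepsilon_i\to0$ and $s=(\sum\varepsilon_i^2)^{1/2}$ bounded. Put $\mathbb F^j=\bigotimes_iF^j_{\varepsilon_i}$.*

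(a) *$H(\mathbb F^1,\mathbb F^2)=O(s)$, and $\mathbb F^1$, $\mathbb F^2$ and $\bigotimes_i\Gamma$ are mutually contiguous.*

(b) *If $\max\varepsilon_i=o(s)$, then $\|\mathbb F^1-\mathbb F^2\|=T(s\|u_1-u_2\|_2)+o(s)$.*

(c) *Suppose that $\max\varepsilon_i=o(s)$ and $s$ converges. Let $\Gamma f=0$, $\|f\|_2=1$ and $\langle f,u_1-u_2\rangle>0$, and set $S=\sum_i(\varepsilon_i/s)f(\omega_i)$. For each $\eta>0$ there is a nondecreasing Lipschitz function $\psi:\mathbb R\to[0,1]$ such that, eventually,*
$$
(\mathbb F^1-\mathbb F^2)\psi(S)\ge(1-\eta)\,T\big(s\langle f,u_1-u_2\rangle\big).
$$

When $s$ stays away from zero, this is Le Cam's local asymptotic normality with unequal weights. Appendix C gives a proof that also covers $s\to0$.

## 4. A kernel with rare jumps

For exact translation experiments it suffices to consider convolution kernels [Torgersen (1972)]. Although that result is not used here, it suggests adding noise. A jump of size $w$, made with probability of order $\varepsilon$ and compensated in the mean, changes the score by a positive multiple of
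$$
e_w(z)=e^{wz-w^2/2}-1-wz .
$$
Normal integration gives
$$
\|e_w\|_2^2=e^{w^2}-1-w^2,\qquad\langle e_w,h_3\rangle=w^3,\qquad\|h_3\|_2^2=6 .
$$
Thus $\rho$ is the largest squared correlation between $h_3$ and any $e_w$.

From now on let $w>0$ be such that $y=w^2$ attains the maximum defining $\rho$, and put
$$
\nu=\rho/w^3,\qquad g_*=\nu e_w-h_3/6 .
$$
Numerically, $w\approx1.466$ and $\nu\approx0.097$. Since $\nu^2\|e_w\|_2^2=\nu w^3/6=\rho/6$,
$$
\|g_*\|_2^2=\langle g_*,-h_3/6\rangle=\sigma^2. \tag{4.1}
$$

Assume (2.4). Put $w_\kappa=\operatorname{sgn}(\kappa)w$, $q=b-\kappa\nu w$ and $\hat\varepsilon(x)=2/\max(x,x_0)$. Here $x_0>0$ is a constant so large that $|\kappa|\nu\hat\varepsilon\le1$ and $q\hat\varepsilon$ has Lipschitz constant at most $1/2$. The kernel $K$ acts independently on each coordinate in two steps.

1. Set $x'=x+w_\kappa$ with probability $|\kappa|\nu\hat\varepsilon(x)$, and $x'=x$ otherwise.
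2. Return $x'+q\hat\varepsilon(x')$.

If the noise initially has density $p_\varepsilon$, then after the first step it has density
$$
p_\varepsilon(z)\big[1-|\kappa|\nu\hat\varepsilon(2/\varepsilon+z)\big]
+p_\varepsilon(z-w_\kappa)\,|\kappa|\nu\hat\varepsilon(2/\varepsilon+z-w_\kappa).
$$
On every window $\hat\varepsilon(2/\varepsilon+z)=\varepsilon+O(\varepsilon^2|z|)$. Also $\varphi(z-w_\kappa)=\varphi(z)e^{w_\kappa z-w^2/2}$. The jump is bounded, so the tail condition in (2.2) persists. The new family is therefore regular, and its score has increased by $|\kappa|\nu(e^{w_\kappa z-w^2/2}-1)$.

By the change-of-variable rule in Appendix B.1, the second step preserves regularity and adds $qh_1$ to the score. Hence $\{\mathbb A_\theta K\}$ is a root experiment whose score $u_K$ satisfies
$$
u_K(z)-u_B(z)=|\kappa|\,g_*(\operatorname{sgn}(\kappa)z),\qquad\|u_K-u_B\|_2=|\kappa|\sigma. \tag{4.2}
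$$
This also holds for $\kappa=0$, when there are no jumps.

Now take any sequence $\theta\in\Theta_R$ under the hypotheses of Proposition 1, and let $s^2=\sum\varepsilon_i^2\le\tau^2$. By (2.1), every subsequence has a further subsequence along which either $s=o(\tau)$ or $\max\varepsilon_i=o(s)$. Lemma 3(a) in the first case, and Lemma 3(b) in the second, give
$$
\|\mathbb A_\theta K-\mathbb B_\theta\|\le T(|\kappa|\sigma\tau)+o(\tau).
$$
The sequence of parameters was arbitrary, so the upper bound in Proposition 1 follows.

## 5. A lower bound for every kernel

The lower bound must apply to kernels that act jointly on the coordinates and have no invariance. As in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), it comes from comparing Bayes risks. The exact constant is obtained by building the loss from the residual $g_*$.

### 5.1. The loss function

**LEMMA 4.** *For $\kappa\neq0$ and $\eta\in(0,1)$ there is a bounded Lipschitz function $g$ with $\gamma g=\langle g,h_1\rangle=0$ and $\|g\|_2=1$ such that*
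$$
-\kappa\langle g,h_3\rangle/6\ge(1-\eta)|\kappa|\sigma \tag{5.1}
$$
*and, for some $c>0$ and all real $v$,*
$$
G(v):=\int g(z+v)\,\gamma(dz)\ge c\min(v^2,1). \tag{5.2}
$$

**PROOF.** By reflection we may take $\kappa>0$. The definition of $\rho$ gives
$$
\int g_*(z+v)\,\gamma(dz)=w^{-3}\Big[\rho(e^{wv}-1-wv)-\frac{(wv)^3}6\Big]\ge0
$$
for $v>0$, and the inequality is immediate for $v\le0$.

Let $g_0=g_*+\beta h_2$ with $\beta>0$, and define $G_0$ from $g_0$ as in (5.2). Then $G_0(0)=0$ and $G_0(v)\ge\beta v^2$, so $G_0''(0)>0$. Moreover $g_0(z)\to+\infty$ as $z\to\pm\infty$. For $M\ge2$ the truncation $\min(g_0,M)$ is therefore bounded and Lipschitz. Define $G_M$ from this truncation in the same way.

By dominated convergence, $G_M\to G_0$ uniformly on compact sets, together with the first two derivatives. Also $G_M\ge G_2\ge1$ outside a fixed compact set. Choose $r>0$ with $G_0''>0$ on $[-r,r]$. For large $M$, the function $G_M$ is strongly convex on $[-r,r]$, has $G_M(0)\le0$, and is at least $\min(1,\beta r^2/2)$ for $|v|\ge r$. It thus has a unique minimizer $v_M\in(-r,r)$, and
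$$
G_M(v_M+v)-G_M(v_M)\ge c\min(v^2,1).
$$
Since $r$ can be arbitrarily small, $v_M\to0$.

The centered function $\min\{g_0(z+v_M),M\}-G_M(v_M)$ tends to $g_0$ in $L^2(\gamma)$. Let $g$ be this function divided by its norm. Then (5.2) holds and $\langle g,h_1\rangle=G'(0)=0$. By (4.1), inequality (5.1) holds if $\beta$ is chosen small and then $M$ large. □

### 5.2. The prior

Fix $\eta\in(0,1/5)$ so small that $R'=(1-\eta)R>1$ eventually. Fix $L$ so large that $r_L=L/\sqrt{1+L^2}$ satisfies $r_L^3\ge1-\eta$.

Let $\theta^0$ be proportional to $1$ on $\lfloor m/2\rfloor$ cells and to $R'$ on the others. Write $\mu_i^0=2/\varepsilon_i^0=2\sqrt{n\theta_i^0}$. Choose a set $I$ containing $\lfloor(1-\eta)m/2\rfloor$ cells of each kind. Then
$$
s^2:=\sum_{i\in I}(\varepsilon_i^0)^2=(1-\eta+o(1))\frac{(1+R')^2}{4R'}\frac{m^2}n .
$$
Hence $(1-2\eta)\tau\le s\le\tau$ eventually. By (2.1), the weights $\alpha_i=\varepsilon_i^0/s$ satisfy $\max\alpha_i\to0$. It suffices to argue along subsequences on which $s$ converges.

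Let $t=(t_i)_{i\in I}$ be independent standard normal variables, and put $\bar t_i=t_i\mathbf 1\{t_i^2\le\mu_i^0\}$. Define
$$
\mu_i(t)=\mu_i^0+L\bar t_i\quad(i\in I),\qquad\mu_i(t)=\varrho(t)\mu_i^0\quad(i\notin I),
$$
where $\varrho>0$ is chosen to make $\sum\mu_i(t)^2=4n$. With $M_0=\sum_{i\notin I}(\mu_i^0)^2=(4\eta+o(1))n$, this means
$$
(1-\varrho^2)M_0=\sum_{i\in I}\big(2L\mu_i^0\bar t_i+L^2\bar t_i^2\big). \tag{5.3}
$$
Because $\min\mu_i^0\to\infty$, the ratios $\mu_i(t)/\mu_i^0$ tend to one uniformly in $t$ and $i\in I$. The right side of (5.3) is then $o(n)$ uniformly, so $\varrho$ is well defined and tends to one uniformly. Consequently $\theta_i(t)=\mu_i(t)^2/(4n)$ eventually defines a point of $\Theta_R$ for every $t$.

Let $\mathbb A$ and $\mathbb B$ be the joint laws of $(t,x)$ when $x$ is drawn from $\mathbb A_{\theta(t)}$ and $\mathbb B_{\theta(t)}$. Define a reference law $\mathbb G$ by
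$$
x_i=\mu_i^0+Lt_i+z_i\quad(i\in I),\qquad x_i=\mu_i^0+z_i\quad(i\notin I),
$$
with all the $t_i$ and $z_i$ independent and standard normal.

**LEMMA 5.** *$H(\mathbb A,\mathbb B)=O(\tau)$ and $\mathbb B\triangleleft\mathbb A\triangleleft\mathbb G$.*

**PROOF.** The Hellinger bound follows from (2.1) and (2.3), conditionally on $t$.

Let $\mathbb N$ be the joint law under which $x$ given $t$ is normal with mean $\mu(t)$ and identity covariance. By Lemma 3(a), the conditional laws of $x$ under $\mathbb A$, $\mathbb B$ and $\mathbb N$ are mutually contiguous along every sequence of values of $t$. This passes to the joint laws. For example, if $\mathbb NE\to0$, then $\mathbb N(E\mid t)\le\sqrt{\mathbb NE}$ on a set of $t$ with probability tending to one. On that set $\mathbb A(E\mid t)\to0$ uniformly, so $\mathbb AE\to0$.

It remains to show that $\mathbb N\triangleleft\mathbb G$. The Kullback–Leibler divergence is
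$$
\mathrm{KL}(\mathbb N,\mathbb G)=\tfrac12\,\mathbb E\Big[L^2\sum_{i\in I}(t_i-\bar t_i)^2+(1-\varrho)^2M_0\Big].
$$
The first term is $O(s^2)$, since $(t_i-\bar t_i)^2\le t_i^6/(\mu_i^0)^2$. The $\bar t_i$ are independent and centered, so (5.3) and $m^2/n\le\tau^2$ give
$$
\mathbb E(1-\varrho)^2M_0\le\mathbb E(1-\varrho^2)^2M_0\le\frac{32L^2n+6L^4m^2}{M_0}=O(1).
$$
The divergence is therefore bounded. Contiguity follows from $(\mathbb NE)\log(1/\mathbb GE)\le\mathrm{KL}(\mathbb N,\mathbb G)+\log2$. □

### 5.3. Comparing the risks

Take $g$ from Lemma 4. For an action $d\in\mathbb R^I$, set
$$
S(t,d)=\sum_{i\in I}\alpha_i\,g\big(d_i-\sqrt{1+L^2}\,t_i\big).
$$
First consider the rule $d_i^0(x)=r_L(x_i-\mu_i^0)$. With $z_i=x_i-\mu_i^0-Lt_i$,
$$
S_0:=S(t,d^0(x))=\sum_{i\in I}\alpha_ig(\xi_i),\qquad\xi_i=\frac{Lz_i-t_i}{\sqrt{1+L^2}} .
$$

Under $\mathbb A$ the pairs $(t_i,z_i)$, $i\in I$, are independent, and the law of each depends only on $\varepsilon=\varepsilon_i^0$. On $\{t^2\le2/\varepsilon\}$ its density with respect to $\Gamma=\gamma\otimes\gamma$ is $p_{\varepsilon'}(z)/\varphi(z)$, where $p$ is the noise family of $\mathcal A$ and
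$$
\varepsilon'=\frac{\varepsilon}{1+L\varepsilon t/2}=\varepsilon+O(\varepsilon^{3/2}).
$$
The complementary set has probability $o(\varepsilon^2)$ under both this law and $\Gamma$. By (2.3), these laws form a differentiable family with score $u_A(z)$. The same holds under $\mathbb B$ with score $u_B(z)$.

Under $\Gamma$, the variable $\xi$ is standard normal and $\mathbb E[h_k(z)\mid\xi]=r_L^kh_k(\xi)$. Therefore
$$
\Gamma\big[g(\xi)(u_A-u_B)(z)\big]=-\kappa r_L^3\langle g,h_3\rangle/6\ge(1-\eta)^2|\kappa|\sigma .
$$
Lemma 3(c) and the concavity of $T$ now provide a nondecreasing Lipschitz function $\psi:\mathbb R\to[0,1]$ for which, eventually,
$$
(\mathbb A-\mathbb B)\psi(S_0)\ge(1-5\eta)\,T(|\kappa|\sigma\tau). \tag{5.4}
$$

Use $\psi(S(t,d))$ as the loss. Let $d(x)$ be a rule whose Bayes risk under $\mathbb A$ is within $\tau/m$ of the infimum over all randomized rules. The posterior risk is continuous in the action, so $d(x)$ can be chosen measurably from a countable dense set. Write $S=S(t,d(x))$.

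Any kernel from $\mathcal A$ to $\mathcal B$, followed by $d$, is a randomized rule in $\mathcal A$. Its Bayes risk exceeds $\mathbb B\psi(S)$ by at most the maximal total-variation error of the kernel. Hence, with $W=\psi(S)-\psi(S_0)$,
$$
\delta(\mathcal A,\mathcal B)\ge(\mathbb A-\mathbb B)\psi(S_0)+(\mathbb A-\mathbb B)W-\tau/m. \tag{5.5}
$$

It remains to show that $(\mathbb A-\mathbb B)W=o(\tau)$. Under $\mathbb G$ the $\xi_i$ are independent standard normal variables. They are uncorrelated with $x$, and so independent of it. Put $v_i=d_i(x)-d_i^0(x)$. Given $x$, the difference
$$
S-S_0=\sum_{i\in I}\alpha_i\big[g(\xi_i+v_i)-g(\xi_i)\big]
$$
has mean $D=\sum\alpha_iG(v_i)\ge0$. Since $g$ is bounded and Lipschitz, (5.2) bounds its conditional variance by
$$
C\sum\alpha_i^2\min(v_i^2,1)\le C(\max\alpha_i)D .
$$
For each $\zeta>0$, Chebyshev's inequality gives
$$
\mathbb G(S-S_0<-\zeta\mid x)\le\frac{C(\max\alpha_i)D}{(D+\zeta)^2}\le\frac{C\max\alpha_i}{\zeta}\to0 .
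$$
By Lemma 5, $\mathbb A(S-S_0<-\zeta)\to0$ as well. As $\psi$ is bounded, nondecreasing and Lipschitz, the negative part of $W$ has $\mathbb A$-expectation tending to zero. The choice of $d$ ensures that $\mathbb AW\le\tau/m$. Thus $\mathbb A|W|\to0$, and contiguity gives $\mathbb B|W|\to0$. Since $|W|\le1$, the Cauchy–Schwarz inequality yields
$$
|(\mathbb A-\mathbb B)W|\le H(\mathbb A,\mathbb B)\big[2(\mathbb A+\mathbb B)W^2\big]^{1/2}=o(\tau).
$$
Insert this and (5.4) into (5.5). Since $\eta$ can be arbitrarily small, Proposition 1 is proved. □

## 6. Proof of Theorem 1

We show that, under (1.1) and for each fixed $a\ne2/3$,
$$
\delta(\widetilde{\mathcal P},\mathcal Q_a)\sim\delta(\mathcal Q_a,\widetilde{\mathcal P})\sim T(|3a-2|\sigma\tau). \tag{6.1}
$$
By passing to subsequences, we may assume that $\tau$ is bounded or tends to infinity.

If $\tau$ is bounded, Lemma 1 and (2.1) give $\Delta(\widetilde{\mathcal P},\overline{\mathcal P})\le C\tau^2/\sqrt m=o(\tau)$. The right side of (6.1) has order $\tau$. So (6.1) follows from Lemma 2 and Proposition 1, applied with $\kappa=2-3a$ in one direction and $\kappa=3a-2$ in the other.

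If $\tau\to\infty$, fix $\tau_0>0$ and let $m'=\lceil m\tau_0^2/\tau^2\rceil$ and $n'=nm'/m$. Then $m'\le m$ eventually, and $m'\to\infty$ because $m/\tau^2\ge n/(Rm)$. Restrict both experiments to parameters with
$$
\lambda_i=n'\theta_i'\quad(i\le m'),\qquad\lambda_i=n/m\quad(i>m'),
$$
where $\theta'$ ranges over the set $\Theta_R$ for $m'$ cells. These parameters are allowed, since $n/m$ is the average of the first $m'$ intensities.

The last $m-m'$ coordinates have known laws and are independent of the others, so they can be dropped. The triple $(n',m',R)$ satisfies (1.1), and its value of $\tau$ tends to $\tau_0$. Restricting the parameter set cannot increase a deficiency. Both deficiencies in (6.1) therefore have lower limit at least $T(|3a-2|\sigma\tau_0)$. Letting $\tau_0\to\infty$ shows that they tend to one, which proves (6.1).

Finally, $\sqrt{m/n}=o(\min(1,\tau))$ under (1.1). Take $a=1$ and use Lemma 1 to replace $\widetilde{\mathcal P}$ by $\mathcal P$ and $\mathcal Q_1$ by $\mathcal Q$. □

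## 7. Other choices of the normal experiment

### 7.1. Power transformations

Combining (6.1) with Lemma 1 gives the following extension.

**THEOREM 2.** *Fix $a>0$ with $a\neq2/3$. Under (1.1), both $\delta(\mathcal P,\mathcal Q_a)$ and $\delta(\mathcal Q_a,\mathcal P)$ equal $(1+o(1))\,T(|3a-2|\sigma\tau)$.*

The experiment $\mathcal Q_{1/2}$ has independent $\mathcal N(\sqrt{n\theta_i},1/4)$ coordinates. It is the experiment $\mathcal Q^*$ of Carter (2002), Section 7. When $\tau\to0$, its distance from $\mathcal P$ is asymptotically half that of the moment-matched experiment $\mathcal Q$.

### 7.2. The two-thirds power

The power $2/3$ removes the leading skewness of a Poisson variable, as in Anscombe's residuals [McCullagh and Nelder (1989), Section 2.4]. It also changes the order of the deficiency.

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for all $n$, $m$ and $R$,*
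$$
\Delta(\mathcal P,\mathcal Q_{2/3})\le C\Big(\frac{Rm^{3/2}}n+\sqrt{\frac mn}\Big).
$$
*If $R>1$, $m\ge2$ and $n/m$ exceeds a constant depending only on $R$, then*
$$
\delta(\mathcal P,\mathcal Q_{2/3})\ge c\min\Big(1,\frac{m^{3/2}}n\Big)-C\sqrt{\frac mn}.
$$
*In particular, for fixed $R>1$ and $m=o(n)$, these experiments are asymptotically equivalent if and only if $m=o(n^{2/3})$.*

**PROOF.** Here $\kappa=0$, so by (4.2) the kernel of Section 4 matches the scores exactly, in either direction. If $Rm/n$ is below a suitable absolute constant, (2.3) bounds the remaining Hellinger distance by $C(\sum\varepsilon_i^4)^{1/2}\le CRm^{3/2}/n$. Lemma 1 then gives the upper bound. For larger $Rm/n$ the bound is trivial.

The lower bound uses a two-point prior on each of many independent blocks, in the manner of Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Form $k=\lfloor m/2\rfloor$ pairs of cells and let $\Lambda=2n/m$. Give each pair the intensities $(\Lambda\pm\sqrt\Lambda)/2$, in an order chosen by an independent fair coin. Give a leftover cell intensity $n/m$. For large $\Lambda$ these parameters belong to $\Theta_R$.

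Guess the order in each pair by comparing its two observations, breaking ties at random. Let $e_P$ and $e_Q$ be the error probabilities for one pair in $\widetilde{\mathcal P}$ and $\mathcal Q_{2/3}$. In $\widetilde{\mathcal P}$ this guess is a posterior mode, and the orders are independent under the posterior. The rule therefore minimizes the probability of more than $j$ errors, for every $j$. It follows that
$$
\delta(\widetilde{\mathcal P},\mathcal Q_{2/3})\ge\Pr\{\operatorname{Bin}(k,e_P)>j\}-\Pr\{\operatorname{Bin}(k,e_Q)>j\}. \tag{7.1}
$$

For integers $l$ we have $\operatorname{sgn}(l)=\pi^{-1}\int_0^\pi\sin(lt)\cot(t/2)\,dt$. Applying this to the difference of the two Poisson counts gives
$$
1-2e_P=\frac1\pi\int_0^\pi e^{-\Lambda(1-\cos t)}\sin(\sqrt\Lambda\sin t)\cot(t/2)\,dt .
$$
Substitute $t=y/\sqrt\Lambda$. The range $y>\Lambda^{1/8}$ is negligible because $1-\cos t\ge2t^2/\pi^2$. Taylor expansion on the remaining range yields
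$$
\frac12-e_P=\frac1\pi\int_0^\infty e^{-y^2/2}\Big[\frac{\sin y}y+\frac1\Lambda\Big\{\Big(\frac{y^3}{24}-\frac y{12}\Big)\sin y-\frac{y^2}6\cos y\Big\}\Big]dy+O(\Lambda^{-2}).
$$
Against $\pi^{-1}e^{-y^2/2}\,dy$ on $(0,\infty)$, the functions $y^3\sin y$, $y\sin y$ and $y^2\cos y$ integrate to $2\varphi(1)$, $\varphi(1)$ and $0$. The term of order $1/\Lambda$ vanishes, and $e_P=\Phi(-1)+O(\Lambda^{-2})$.

In the normal experiment $e_Q=\Phi(-y_\Lambda)$, where, with $r=\Lambda^{-1/2}$,
$$
y_\Lambda=\frac32\sqrt{\frac\Lambda2}\;\frac{(1+r)^{2/3}-(1-r)^{2/3}}{[(1+r)^{1/3}+(1-r)^{1/3}]^{1/2}}=1+\frac7{54\Lambda}+O(\Lambda^{-2}).
$$
Thus $e_P-e_Q\ge c/\Lambda$ for large $\Lambda$.

Take $j=\lfloor(k-1)e_Q\rfloor$. The derivative of $\Pr\{\operatorname{Bin}(k,e)>j\}$ in $e$ is $k\Pr\{\operatorname{Bin}(k-1,e)=j\}$. By Stirling's formula, this is at least $c\sqrt k$ for $e_Q\le e\le\min(e_P,e_Q+k^{-1/2})$. The right side of (7.1) is therefore at least $c\min(1,\sqrt k/\Lambda)$, and Lemma 1 completes the proof. □

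## 8. A consequence for density estimation

Consider the densities $f$ on $[0,1]$ that are constant on each of $m$ equal intervals and satisfy $\max f/\min f\le R$. For a sample of size $n$ the cell counts are sufficient, so the sampling experiment is equivalent to $\mathcal P$. In the white noise experiment
$$
dY(t)=\sqrt{f(t)}\,dt+\frac1{2\sqrt n}\,dW(t),
$$
the increments over the intervals are sufficient. After multiplication by $\sqrt{nm}$ they form $\mathcal Q_{1/2}$. By Theorem 2, under (1.1) each deficiency between density estimation and white noise over this class is
$$
(1+o(1))\left[2\Phi\left(\frac{\sigma(1+R)}{8\sqrt R}\,\frac m{\sqrt n}\right)-1\right].
$$

## APPENDIX

## A. Proof of Lemma 1

### A.1. Changing the sample size

The cost of additional observations was studied by Mammen (1986) and Axelrod, Garg, Sharan and Valiant (2020). The following one-step bound also appears in Feldman, Kale, Majid and Talwar (2026), Lemma 3.4.

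Given $j\ge1$ observations from $\theta$, duplicate one chosen at random. The likelihood ratio of the resulting counts $y$ with respect to $\mathcal M(j+1,\theta)$ is
$$
\sum_i\frac{y_i(y_i-1)}{j(j+1)\theta_i}.
$$
For independent observations $U_1,\dots,U_{j+1}$ from $\theta$, this is the average of $\mathbf 1\{U_k=U_l\}/\theta_{U_k}$ over pairs $k<l$. These terms are uncorrelated, with mean one and variance $m-1$. The total-variation error is therefore at most
$$
\frac12\Big[\frac{2(m-1)}{j(j+1)}\Big]^{1/2}\le\frac{\sqrt m}{j+1}.
$$
Discarding observations at random causes no error. Thus either of the sample sizes $n$ and $N\ge n/2$ can be converted to the other with error at most $2\sqrt m\,|N-n|/n$.

In $\widetilde{\mathcal P}$ the total $N$ has the known law $\operatorname{Poisson}(n)$, and the counts are multinomial given $N$. Averaging over $N$ gives $\Delta(\mathcal P,\widetilde{\mathcal P})\le2\sqrt{m/n}+4/n$.

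### A.2. Randomizing the normal total

The kernel is that of Carter (2002), Section 7.1. Let $\Sigma=\operatorname{diag}(\theta)-\theta\theta^\top$. In $\mathcal Q_1$ the total $N$ is $\mathcal N(n,n)$, and given $N$ the observation is $\mathcal N(N\theta,n\Sigma)$. If $Y\sim\mathbb Q_\theta$ is independent of $N$, then $(N/n)Y$ is conditionally $\mathcal N(N\theta,(N/n)^2n\Sigma)$.

For $|N/n-1|\le1/2$, the Kullback–Leibler divergence between these conditional laws is at most $Cm(N/n-1)^2$. Their total-variation distance is hence at most $C\sqrt m\,|N/n-1|$, a bound that is trivial for other $N$. Multiplying the observation in $\mathcal Q_1$ by $n/N$ gives the same conditional error in the reverse direction. Averaging yields $\Delta(\mathcal Q,\mathcal Q_1)\le C\sqrt{m/n}$.

### A.3. Undoing the smoothing

Clearly $\delta(\widetilde{\mathcal P},\overline{\mathcal P})=0$. For the other direction we may assume $Rm/n\le1$, so that every $\lambda_i\ge1$. Let $p$ be the mass function of $X\sim\operatorname{Poisson}(\lambda)$. Rounding $X+V$ gives the mass function
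$$
\tilde p(k)=\tfrac34p(k)+\tfrac18p(k-1)+\tfrac18p(k+1).
$$
Thus $\tilde p(-1)=e^{-\lambda}/8$, and for $k\ge0$,
$$
\frac{\tilde p(k)}{p(k)}-1=\frac1{8\lambda}\Big[\frac{(k+1-\lambda)^2}{k+1}-1\Big].
$$
Since $p(k)/(k+1)^2\le2p(k+2)/\lambda^2$,
$$
\mathbb E\frac{(X+1-\lambda)^4}{(X+1)^2}\le\frac2{\lambda^2}\,\mathbb E(X-1-\lambda)^4\le C .
$$
Hence $H^2(p,\tilde p)\le C/\lambda^2$. Summing over the coordinates and using (2.1) proves the last bound of the lemma. □

## B. Proof of Lemma 2

### B.1. Changes of variable

Let $Z_\varepsilon$ have regular densities with score $u$. Let $\chi_\varepsilon$ be an increasing bijection of $\mathbb R$, continuously differentiable with positive derivative except at finitely many points. Suppose that, for a polynomial $k$ and on every window,
$$
\chi_\varepsilon(z)=z+\varepsilon k(z)+O(\varepsilon^2(1+|z|)^3),\qquad
\chi_\varepsilon'(z)=1+\varepsilon k'(z)+O(\varepsilon^2(1+|z|)^3).
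$$
Then $\chi_\varepsilon(Z_\varepsilon)$ has regular densities with score $u+zk-k'$.

Indeed, $\chi_\varepsilon(z)-z\to0$ uniformly on windows, which preserves the tail condition. The new density at $z$ is $p_\varepsilon(y)/\chi_\varepsilon'(y)$ with $y=\chi_\varepsilon^{-1}(z)$. On a window, up to errors $O(\varepsilon^2e^{C|z|})$,
$$
y=z-\varepsilon k(z),\qquad\frac{\varphi(y)}{\varphi(z)}=1+\varepsilon zk(z),\qquad
\varepsilon u(y)=\varepsilon u(z),\qquad\frac1{\chi_\varepsilon'(y)}=1-\varepsilon k'(z).
$$
Substituting these into $p_\varepsilon(y)/\chi_\varepsilon'(y)$ gives (2.2).

### B.2. The two scores

Extend powers to negative arguments as odd functions, and let $\varepsilon=\lambda^{-1/2}$. A coordinate of $\mathcal Q_a$ is $Y=\lambda^a(1+a\varepsilon Z)$ with $Z\sim\gamma$. The bijection $x=2Y^{1/(2a)}$ gives $x=2\sqrt\lambda+\chi_\varepsilon(Z)$, where
$$
\chi_\varepsilon(z)=\frac2\varepsilon\big[(1+a\varepsilon z)^{1/(2a)}-1\big].
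$$
Section B.1 applies with $u=0$ and $k(z)=(1-2a)z^2/4$. The resulting score is $(1-2a)(h_3+h_1)/4$.

For the Poisson mass function, Stirling's formula gives, at integers $j=\lambda+z\sqrt\lambda$ with $z$ in a window,
$$
\log\big(\sqrt{2\pi\lambda}\,p(j)\big)=-\lambda\big[(1+\varepsilon z)\log(1+\varepsilon z)-\varepsilon z\big]-\tfrac12\log(1+\varepsilon z)+O(\varepsilon^2).
$$
Therefore
$$
\sqrt\lambda\,p(j)=\varphi(z)\big[1+\varepsilon h_3(z)/6+O(\varepsilon^2(1+z^6))\big].
$$
The density of $(X+V-\lambda)/\sqrt\lambda$ is the linear interpolant of these values on a grid of mesh $\varepsilon$. Interpolating $\varphi(1+\varepsilon h_3/6)$ causes an error $O(\varepsilon^2(1+z^6)\varphi(z))$, so the expansion holds throughout the window. Bernstein's inequality supplies the tail condition.

This family is thus regular with score $h_3/6$. The bijection $x=2(X+V)^{1/2}$ corresponds to $\chi_\varepsilon$ with $a=1$. It changes the score to $h_3/6-(h_3+h_1)/4=-h_3/12-h_1/4$. □

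## C. Proof of Lemma 3

The Hellinger bound follows from subadditivity. For the other assertions, pass to a subsequence with $s\to s_0$, and work under $\bigotimes_i\Gamma$. For either family, with score $u$, put $W_i=\sqrt{dF_{\varepsilon_i}/d\Gamma}(\omega_i)-1$. Then
$$
\sum_i\|W_i-\varepsilon_iu(\omega_i)/2\|_2^2=o(s^2),\qquad\mathbb EW_i=-\tfrac12\|W_i\|_2^2. \tag{C.1}
$$
When $\max\varepsilon_i=o(s)$, Lindeberg's theorem shows that the sums $\sum(\varepsilon_i/s)f(\omega_i)$, for finitely many centered $f\in L^2(\Gamma)$, are jointly asymptotically normal. Their covariances are the inner products of the functions.

Suppose first that $s_0>0$. From (C.1) and the weighted weak law of large numbers,
$$
\sum W_i=\tfrac12\sum\varepsilon_iu(\omega_i)-\tfrac18s^2\|u\|_2^2+o_p(1),\qquad
\sum W_i^2=\tfrac14s^2\|u\|_2^2+o_p(1),
$$
and $\max|W_i|=o_p(1)$. The log likelihood ratio is therefore
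$$
2\sum\log(1+W_i)=\sum\varepsilon_iu(\omega_i)-\tfrac12s^2\|u\|_2^2+o_p(1).
$$
The two likelihood ratios converge jointly in law to those of two Gaussian shifts at distance $s_0\|u_1-u_2\|_2$. The limits are positive and have mean one. This gives mutual contiguity and uniform integrability, and hence (a) and (b).

By Le Cam's third lemma [van der Vaart (1998), Example 6.7], $S$ converges under $\mathbb F^j$ to $\mathcal N(s_0\langle f,u_j\rangle,1)$. For (c), let $\psi$ approximate the indicator of the half-line above the midpoint of these two means.

Now suppose that $s_0=0$. Contiguity follows from the Hellinger bound. Write $1+W_i=c_i(1+r_i)$ with $c_i=1+\mathbb EW_i$. The $r_i$ are independent and centered, and $\prod c_i=1+O(s^2)$. The terms in the expansion of $\prod(1+r_i)$ are orthogonal, and those of degree at least two have total squared norm $O(s^4)$. By (C.1),
$$
\prod(1+W_i)=1+\tfrac12\sum\varepsilon_iu(\omega_i)+o(s)\quad\text{in }L^2 .
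$$
After squaring, the density of $\mathbb F^1-\mathbb F^2$ equals $sU+o(s)$ in $L^1$, where $U=\sum(\varepsilon_i/s)(u_1-u_2)(\omega_i)$. Since $U$ is bounded in $L^2$, joint asymptotic normality gives
$$
\|\mathbb F^1-\mathbb F^2\|=\frac{s\|u_1-u_2\|_2}{\sqrt{2\pi}}+o(s),
$$
$$
(\mathbb F^1-\mathbb F^2)\psi(S)=s\langle f,u_1-u_2\rangle\int z\psi(z)\,\gamma(dz)+o(s).
$$
The first formula is (b). The second gives (c) when $\psi$ approximates the indicator of $[0,\infty)$. □
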